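\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\HP}{\textsf{HyperPCTL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\U}{\,\mathcal{U}\,}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\cls}[1]{\langle #1\rangle}
\newcommand{\init}{\mathit{init}}

\title{Arity in HyperPCTL: A Strict Hierarchy, and Optimal Self-Composition for Nesting-Free Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much self-composition a probabilistic
hyperproperty needs when it is given by a nesting-free \HP\ probability
expression. The \emph{arity} of a formula is the largest number of executions
observed by one of its probability operators. Given such an expression $p$ and
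the labels of the initial states, our algorithm computes an equivalent
expression, with LTL path formulas, of the least possible arity $k$. For all but
finitely many thresholds $c$ strictly inside the range of $p$, no formula of
arity below $k$ can compare $p$ with $c$. This holds even if the formula may use
any number of state quantifiers, any nesting, and arbitrary Borel path
properties and arithmetic. It follows that the arity hierarchy of \HP\ is
strict. We also show that \HP\ is incomparable with probabilistic epistemic
logic under synchronous perfect recall, which answers a question of
\'Abrah\'am and Bonakdarpour for that semantics. The proofs use the algebra
behind Stillman's conjecture.
\end{abstract}

\section{Introduction}

A requirement that relates several executions of a system is usually verified
by running several copies of the system side by side. This technique,
\emph{self-composition}~\cite{bdr04}, has accompanied \emph{hyperproperties}
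since their introduction~\cite{cs10}. \'Abrah\'am and
Bonakdarpour~\cite{ab18} built their logic \HP\ for Markov chains on it. A
probability operator of that logic may observe $n$ independent executions in
lockstep, and the model checker then solves linear systems over the $n$-fold
product of the chain. The recent tractable fragments of Gerlach et
al.~\cite{g25,g26} avoid this product, since each of their probabilities
concerns a single execution.

Call the number of executions observed by a probability operator its
\emph{arity}. A property may be written in a higher arity than it needs. Let $d$
mark termination, and consider a race between two executions:
\[
\pr(\neg d_{\sigma'}\U d_\sigma)+\pr\big(\neg d_\sigma\U(d_{\sigma'}\wedge\neg d_\sigma)\big).
\]
Both terms have arity 2, but their sum is
$1-(1-\pr(\Diamond d_\sigma))(1-\pr(\Diamond d_{\sigma'}))$, which has arity 1.
No such identity suggests itself for the \emph{rendezvous} property
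\begin{equation}\label{eq:rv}
\pr\big(\Diamond(b_{\sigma_1}\wedge\dots\wedge b_{\sigma_n})\big)\ \geq\ 1/2 .
\end{equation}
However, the logic offers much more than identities. A formula of arity 2 may
quantify over any number of states, compare polynomials in their probabilities,
and use the outcome inside another probability operator. Could some fixed arity
suffice for everything? No single pair of chains can refute this
for~\eqref{eq:rv}. The property depends only on the trace distributions of the
$n$ states, and two different distributions already differ on an event of one
execution.

We answer this question, and we identify the arity that each nesting-free
expression needs. Fix the labels of the initial states. Our main result
(Theorem~\ref{thm:main}) has two parts.
\begin{itemize}
\item Every nesting-free \HP\ probability expression $p$ can be effectively
rewritten as a polynomial in probabilities of LTL formulas, in a normal form of
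some arity $k$.
\item For all but finitely many $c$ strictly between the infimum and the
supremum of $p$, no formula of arity less than $k$ expresses a comparison of $p$
with $c$. This holds in a large extension of \HP.
\end{itemize}
For these thresholds, then, quantifiers and nesting save no self-composition
beyond what polynomial identities save, and the best identity can be computed.
Neither restriction on $c$ can be dropped.

In particular, \eqref{eq:rv} needs arity $n$, so the arity hierarchy is strict.
Bounding the R\'enyi entropy of integer order $n\ge2$ of the observable trace
also needs arity exactly $n$. Finally, the relation between \HP\ and
probabilistic epistemic logic was left open in~\cite{ab18}. We prove that the
two are incomparable under synchronous perfect recall.

The starting point is that a probability of arity $k$ is a form of degree $k$ in
the probabilities of traces. There are infinitely many traces, and by a theorem
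of Erman, Sam and Snowden~\cite{ess19}, the forms in infinitely many variables
constitute a polynomial ring, with free generators in every degree. We show that
the arity needed by $p$ is the largest degree of a generator that occurs in it.

\paragraph{Organization}
Section~\ref{sec:logic} defines arity and states the main theorem.
Section~\ref{sec:action} presents its applications. The algorithm is given in
Section~\ref{sec:alg}, and Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:concl}
closes with open problems.

\section{HyperPCTL with Bounded Arity}\label{sec:logic}

Fix a finite set $\AP$ of atomic propositions. Let $\Sigma=2^{\AP}$ and
$[n]=\{1,\dots,n\}$.

\begin{definition}
A \emph{(Markov) chain} $\M=(S,\mathbf P,L)$ consists of a finite set $S$ of
states, a real stochastic matrix $\mathbf P$ on $S$, and a labeling
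$L:S\to\Sigma$. Its \emph{labeled graph} records $L$ and the transitions of
positive probability. The chain is \emph{terminating} if an absorbing state is
reached almost surely from every state.
\end{definition}

\subsection{Syntax and Semantics}

The state formulas $\psi$, probability expressions $p$, and path formulas
$\varphi$ of \HP~\cite{ab18} are
\begin{align*}
\psi&::=\mathtt{true}\mid a_\sigma\mid\neg\psi\mid\psi\wedge\psi\mid
\forall\sigma.\psi\mid\exists\sigma.\psi\mid p\sim p,\\
p&::=\pr(\varphi)\mid c\mid p+p\mid p-p\mid p\cdot p,\\
\varphi&::=\bigcirc\psi\mid\psi\U\psi\mid\psi\,\mathcal U^{[k_1,k_2]}\,\psi,
\end{align*}
where $a\in\AP$, $c\in\Q$ and ${\sim}\in\{<,\le,=,\ge,>\}$. Variables $\sigma$
range over states. To evaluate $\pr(\varphi)$, start one independent path for
each free variable of $\varphi$ and read these paths in lockstep. We write
$\Diamond\psi$ for $\mathtt{true}\U\psi$ and $\pr(\Box\psi)$ for
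$1-\pr(\Diamond\neg\psi)$.

An expression is \emph{nesting-free} if the arguments of its temporal operators
are Boolean combinations of atoms $a_\sigma$. An \emph{LTL expression} is a
rational polynomial in terms $\pr(\varphi)$, where $\varphi$ is any LTL formula
over such atoms.

Our lower bounds hold for a much larger logic. The \emph{truth table} of a state
formula in a chain is the set of satisfying assignments to its free variables.

\begin{definition}\label{def:ext}
\emph{Extended formulas} are built by finitely many uses of two rules.
\begin{enumerate}
\item Apply any operator whose truth table is determined by the labeled graph
and by the truth tables of its zero or more arguments.
\item Form $(\pr(\varphi_1),\dots,\pr(\varphi_\ell))\in\Gamma$, where
$\Gamma\subseteq\R^\ell$ is Borel. Each $\varphi_j$ is a Borel condition on the
sequence of truth values of finitely many extended formulas along the lockstep
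paths.
\end{enumerate}
The \emph{arity} of $\pr(\varphi)$ is the number of free variables of $\varphi$.
The arity of a formula or expression is the largest arity of a probability
operator in it, or $0$ if there is none.
\end{definition}

Rule 1 covers atoms, equality of states, Boolean connectives, state quantifiers,
counting quantifiers, and transitive closure. Rule 2 covers all $\omega$-regular
path properties, conditional probabilities, and functions such as $\log$. A
bound on the arity does not limit the number of variables of a formula.

\subsection{The Arity of an Expression}

Let $p$ have free variables $\sigma_1,\dots,\sigma_n$. A \emph{pointed chain of
type} $\alpha\in\Sigma^n$ is a chain with states $s_1,\dots,s_n$, assigned to
these variables, such that $L(s_i)=\alpha_i$. There are finitely many types, and
propositional formulas distinguish them, so we treat one type at a time. The
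\emph{range} of $p$ is the open interval between its infimum and its supremum
over the pointed chains of type $\alpha$.

\begin{theorem}\label{thm:main}
Given a nesting-free \HP\ expression $p$ and a type $\alpha$, one can compute a
number $k$ and an LTL expression $p'$ of arity $k$ with the following properties.
\begin{enumerate}
\item[(i)] $p$ and $p'$ have the same value on every pointed chain of type $\alpha$.
\item[(ii)] For all but finitely many $c$ in the range of $p$, and for every
$\sim$, no extended formula of arity less than $k$ is equivalent to $p\sim c$,
even on the terminating pointed chains of type $\alpha$.
\end{enumerate}
If $k\ge1$, the range is nonempty, so no expression of smaller arity
satisfies~(i). The theorem also holds for every LTL expression $p$ if only
terminating chains are considered throughout.
\end{theorem}

\paragraph{Example}
Both restrictions in (ii) are needed. The probability that $n$ executions agree
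forever on a proposition needs arity $n$, by Corollary~\ref{cor:reach} below.
Yet it equals $1$ if and only if the executions agree pairwise with probability
$1$. Next, let $\varphi$ be the path formula in~\eqref{eq:rv}, with $b$ initially
false. Then $(1+\pr(\varphi))(\pr(\Diamond b_{\sigma_1})-\frac12)$ needs arity
$n$, but arity 1 suffices to compare it with $0$.

\section{Arity in Action}\label{sec:action}

We give three applications. They are proved in Section~\ref{sec:cor}.

\subsection{Reachability}

A propositional formula $\psi$ over $\sigma_1,\dots,\sigma_n$ fails on some set
$W\subseteq\Sigma^n$. Write $W=W_1\times\dots\times W_r$ with
$W_j\subseteq\Sigma^{B_j}$, where the $B_j$ partition $[n]$ and no $W_j$ splits
further as such a product.

\begin{corollary}\label{cor:reach}
Let $\alpha\in W\ne\Sigma^n$ and $0<c<1$. On pointed chains of type $\alpha$, the
least arity of an extended formula equivalent to $\pr(\Diamond\psi)\sim c$ is
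$\max_j|B_j|$. Moreover, for each $n\ge1$, the \HP\ sentence
\begin{equation}\label{eq:sentence}
\forall\sigma_1\dots\forall\sigma_n.\ \bigwedge_i\init^i_{\sigma_i}\ \Rightarrow\
\pr\Big(\Diamond\bigwedge_i b_{\sigma_i}\Big)\ge\tfrac12
\end{equation}
is equivalent to no extended sentence of arity less than $n$.
\end{corollary}

\subsection{Quantitative Information Flow}

Consider terminating chains with a single state labeled $\init$. Let $\mu$ be
the distribution, from that state, of the sequence of values of a low-observable
proposition $l$. Its R\'enyi entropy of order $n\ge2$ is
$\frac1{1-n}\log\sum_x\mu(x)^n$. Thus an upper bound on this entropy is a
sentence
\begin{equation}\label{eq:renyi}
\forall\sigma_1\dots\forall\sigma_n.\ \bigwedge_i\init_{\sigma_i}\ \Rightarrow\
\pr\Big(\Box\bigwedge_i(l_{\sigma_1}\leftrightarrow l_{\sigma_i})\Big)\ge c .
\end{equation}
The event here is a conjunction of relations between two executions, but this
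does not help.

\begin{corollary}\label{cor:renyi}
For $n\ge2$ and $0<c<1$, no extended sentence of arity less than $n$ is
equivalent to~\eqref{eq:renyi} on these chains.
\end{corollary}

\subsection{Probabilistic Epistemic Logic}

We use synchronous perfect recall, following~\cite{ht93,mp20}. A path starts in
a uniformly random state labeled $\init$. Each agent $j$ observes a fixed subset
of $\AP$. At time $t$, the agent cannot distinguish two paths whose observations
agree up to $t$. Formulas are evaluated at pairs $(\pi,t)$ of a path and a time.
They are built from propositions, Boolean connectives, next, until, knowledge,
common knowledge, and polynomial comparisons of terms $\Pr_j(\chi)$. Such a term
is the probability that $\chi$ holds at time $t$, conditioned on the
observations of $j$ up to $t$. A chain satisfies a formula if the formula holds
on all paths at time $0$.

\begin{corollary}\label{cor:epi}
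On finite chains, this logic and \HP\ are incomparable in expressive power. In
particular, no epistemic formula expresses~\eqref{eq:sentence} for $n=2$.
\end{corollary}

\section{Computing the Arity}\label{sec:alg}

\subsection{Probabilities as Forms}

Let $X\subseteq\Sigma^\omega$ be the countable set of eventually constant words.
Take a variable $z_{i,x}$ for each $i\in[n]$ and $x\in X$. Over a field $K$ of
characteristic $0$, a \emph{form} of degree $d$ is a possibly infinite linear
combination of monomials of degree $d$. Finite sums of forms constitute a graded
algebra $\FF_K$. This algebra is also \emph{multigraded}, by the degree in each
of the $n$ groups of variables.

For $B\subseteq[n]$, we identify a function $f:X^B\to\Q$ with the form
$\sum_xf(x)\prod_{i\in B}z_{i,x_i}$, and call $B$ its \emph{scope}. Multiplying
forms with disjoint scopes corresponds to multiplying the functions. The
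derivative $\partial/\partial z_{i,x}$, for $i\in B$, fixes argument $i$ to $x$.
A \emph{slice} of $f$ is obtained by fixing some of its arguments, possibly none
but not all. The constant function $1$ with scope $\{i\}$ is the \emph{mass}
$m_i=\sum_xz_{i,x}$.

A path formula $\varphi$ of $p$ with free variables $\sigma_i$, $i\in B$, gives a
function $f_\varphi$ with scope $B$. Its value at $x$ is $1$ if the words
$\alpha_ix_i$ satisfy $\varphi$, and $0$ otherwise. We replace probabilities
without free variables by their constant values.

Let $R=\bigoplus_{d\ge0}R_d$ be a commutative graded algebra with $R_0=K$, and let
$R_+=\bigoplus_{d\ge1}R_d$. The elements of the ideal $R_+^2$ are called
\emph{decomposable}. A family of homogeneous elements of $R_+$ is
\emph{independent} if it is linearly independent modulo $R_+^2$. A maximal
independent family generates $R$, by induction on the degree.

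Part (a) of the next lemma and its proof are from~\cite{ess19}. For statements
close to part (b), see~\cite{bdls25}.

\begin{lemma}\label{lem:free}
Let $\Delta$ be a set of $K$-linear derivations of $R$ that lower degrees by one.
Suppose that no nonzero homogeneous element of $R_+$ is killed by all of $\Delta$.
\begin{enumerate}
\item[(a)] Every independent family is algebraically independent.
\item[(b)] If $A\subseteq R$ is a graded subalgebra closed under $\Delta$, then
$A\cap R_+^2=A_+^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that a maximal independent family $E$ is algebraically dependent.
Then there are $d$, an algebraically independent $E'$ with
$E_{<d}\subseteq E'\subseteq E_{\le d}$, and $e\in E_d\setminus E'$ that satisfies
a relation $\sum_{i=0}^ra_ie^i=0$ with $a_i\in K[E']$, $a_r\neq0$ and $r\ge1$.
Choose the relation homogeneous and of least degree.

Each $\partial\in\Delta$ maps $E'\cup\{e\}$ into $K[E_{<d}]$. Applying it thus
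gives a relation over $K[E']$ of smaller degree, whose coefficients must all
vanish. Hence $\partial a_r=0$ and $ra_r\partial e+\partial a_{r-1}=0$ for all
$\partial$. The first equation gives $a_r\in K$. The second then gives
$ra_re+a_{r-1}=0$, contrary to the independence of $E$.

(b) We show $A_d\cap R_+^2\subseteq A_+^2$ by induction on $d$. Take a maximal
family $E_A$ of elements of degree less than $d$ that is independent in $A$. By
the induction hypothesis it is independent in $R$. Extend it to a maximal such
family $E$ for $R$, again in degrees less than $d$. By (a), $K[E]$ is a polynomial
ring. It is closed under $\Delta$ and contains any given $f\in A_d\cap R_+^2$.

Suppose that $f$ involves a variable outside $E_A$. Choose such a variable $y$ of
largest degree, and let $\delta$ be the formal derivative with respect to $y$ on
$K[E]$. Let $\partial\in\Delta$, and let $e$ be a variable occurring in $f$. Then
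$\partial\delta e=0$, because $\delta e$ is constant. Also $\delta\partial e=0$,
because either $e\in E_A$ and $\partial e\in K[E_A]$, or $\deg\partial e<\deg y$.
So the derivation $\partial\delta-\delta\partial$ kills $f$. Since
$\partial f\in A_{d-1}\subseteq K[E_A]$, we get
$\partial\delta f=\delta\partial f=0$ for all $\partial$. But $\delta f$ is nonzero
and has positive degree, a contradiction. Hence $f\in K[E_A]$, and so $f\in A_+^2$.
\qed
\end{proof}

The lemma applies to $\FF_K$ with its partial derivatives. For the rest of this
section, fix a maximal independent family $E$ of multihomogeneous forms of
$\FF_\Q$, called \emph{generators}. It is used only in proofs. Every function with
scope $B$ has a unique \emph{expansion} as a linear combination of products of
generators whose scopes partition $B$.

Let $\DD(B)$ be the space of decomposable functions with scope $B$. It is spanned
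by the products of two functions whose nonempty scopes partition $B$. In
particular, it is zero if $|B|=1$. Write $\cls g$ for the class of a function $g$
with scope $B$ modulo $\DD(B)$.

Let $f$ have scope $B$ and let $\emptyset\neq C\subsetneq B$. For
$x\in X^{B\setminus C}$, let $f[x]$ be the corresponding slice with scope $C$.
Suppose that no generator in the expansion of $f$ has a scope strictly containing
$C$. Write $f=\sum_e e\,h_e+f_0$, where $e$ runs over finitely many generators with
scope $C$, and $f_0$ involves no such generator. In each monomial of $f_0$, the set
$C$ meets at least two scopes. Therefore
\begin{equation}\label{eq:top}
\cls{f[x]}=\sum_e h_e(x)\cls e\qquad\text{for all }x\in X^{B\setminus C}.
\end{equation}

\subsection{Deciding Decomposability}

For a nonempty finite word $w$ over $\Sigma^B$, let $\hat w\in X^B$ be obtained by
repeating its last letter forever. A function $f:X^B\to\Q$ is \emph{automatic} if
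a deterministic finite automaton with outputs computes $w\mapsto f(\hat w)$. Each
$f_\varphi$ is automatic: run a deterministic $\omega$-automaton for $\varphi$ and
store the last letter. Automatic functions are effectively closed under linear
combinations, products and slices. The linear relations among them can be read
off the reachable outputs of a product automaton.

For a function $g$ with scope $C$ and a finite word $w$ over $\Sigma^C$, let
$g^w(x)=g(wx)$. For every length $t$,
\begin{equation}\label{eq:res}
g\in\DD(C)\iff g^w\in\DD(C)\text{ for all $w$ of length $t$}.
\end{equation}
Indeed, the map $g\mapsto g^w$ preserves products. Conversely, $g$ is the sum over
$w$ of the indicator of the prefix $w$ times a shifted copy of $g^w$, and this
indicator is a product over the coordinates.

\begin{lemma}\label{lem:step}
Let $\emptyset\ne C\subsetneq B$, and assume that linear relations modulo $\DD(C)$
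among automatic functions with scope $C$ can be computed. Let $\rho_\lambda$ be
automatic functions with scope $B$ that depend linearly on $\lambda$ in a
finite-dimensional rational space $V$. Then one can compute:
\begin{itemize}
\item the subspace $V'$ of those $\lambda$ for which the classes
$\cls{\rho_\lambda[x]}$, $x\in X^{B\setminus C}$, span a space of finite dimension;
\item automatic functions $g_j$ with scope $C$ and linearly independent classes,
and automatic functions $h_{\lambda,j}$ with scope $B\setminus C$, linear in
$\lambda\in V'$, such that
$\cls{\rho_\lambda[x]}=\sum_jh_{\lambda,j}(x)\cls{g_j}$ for all $x$ and all
$\lambda\in V'$.
\end{itemize}
\end{lemma}

\begin{proof}
One automaton, with outputs linear in $\lambda$, computes all $\rho_\lambda$. For a
reachable state $q$ and a letter $b\in\Sigma^{B\setminus C}$, let
$\rho_{\lambda,q,b}$ be the function with scope $C$ obtained by starting in $q$ and
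fixing the other arguments to $b^\omega$. If $|w|=|v|$ and $q(w,v)$ is the state
reached on $(w,v)$, then
\begin{equation}\label{eq:tail}
\rho_\lambda[vb^\omega]^w=\rho_{\lambda,q(w,v),b}.
\end{equation}

\emph{If $\lambda\in V'$, there are only finitely many classes
$\cls{\rho_\lambda[x]}$.} Choose coordinates on the span of the finitely many
classes $\cls{\rho_{\lambda,q,b}}$, and let $\Lambda\subset\Q$ be the finite set of
their coordinates. Let $x_1,\dots,x_d$ give a basis of the span of the
$\cls{\rho_\lambda[x]}$. Given any $x$, take $t$ such that $x,x_1,\dots,x_d$ are all
constant from position $t$ on. By~\eqref{eq:res}, the linear map
$\cls g\mapsto(\cls{g^w})_{|w|=t}$ is injective. By~\eqref{eq:tail}, it sends our
$d+1$ classes to vectors with entries in $\Lambda$. So the coordinates of
$\cls{\rho_\lambda[x]}$ in the basis solve an invertible $d\times d$ linear system
whose data all lie in $\Lambda$. There are finitely many such systems.

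\emph{Membership in $V'$ is decidable.} By assumption we can compute the subspaces
\[
V_{q,b,q',b'}=\{\lambda:\cls{\rho_{\lambda,q,b}}=\cls{\rho_{\lambda,q',b'}}\}.
\]
Put $x\equiv_\lambda x'$ if $\cls{\rho_\lambda[x]}=\cls{\rho_\lambda[x']}$. Let $v,v'$
have the same length and last letters $b,b'$. By~\eqref{eq:res}
and~\eqref{eq:tail}, $\hat v\equiv_\lambda\hat v'$ holds if and only if
$\lambda\in V_{q(w,v),b,q(w,v'),b'}$ for all $w$ of that length. A subset
construction turns this into a finite automaton. So the length-lexicographically
least representatives of the classes form an effectively regular set~\cite{bg00}.
We can test whether this set is finite. If it is, we can list it and build an
automaton for each class.

\emph{Computing $V'$.} The relation $\equiv_\lambda$ depends only on which of the
subspaces $V_{q,b,q',b'}$ contain $\lambda$. Let $I$ be $V$ or an intersection of
some of them. Call $\lambda\in I$ generic if it lies in only those of the subspaces
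that contain $I$. The generic points span $I$ and all have the same relation.
Every $\lambda$ is generic for some $I$. We therefore test one generic point of each
$I$, and $V'$ is the sum of the $I$ that pass.

Finally, take representative slices for each vector in a basis of $V'$. Among
them, select $g_j$ whose classes are a basis of their span, and express the others
in this basis. The resulting coefficients $h_{\lambda,j}$ are constant on the
classes of $\equiv_\lambda$, hence automatic. Extend them linearly to $V'$.
\qed
\end{proof}

\begin{lemma}\label{lem:dec}
Given automatic functions $f_1,\dots,f_r$ with scope $B$, one can compute the space
$N$ of those $\lambda\in\Q^r$ for which $f_\lambda=\sum_i\lambda_if_i$ is decomposable.
\end{lemma}

\begin{proof}
We use induction on $|B|$, and process the nonempty proper subsets of $B$ in order
of decreasing size. We maintain a space $V\supseteq N$ and automatic functions
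$\rho_\lambda$, linear in $\lambda\in V$, such that:
\begin{enumerate}
\item[(I1)] $f_\lambda-\rho_\lambda\in\DD(B)$ for all $\lambda\in V$;
\item[(I2)] for $\lambda\in N$, no generator in the expansion of $\rho_\lambda$ has
as its scope $B$ or a set already processed.
\end{enumerate}
Initially $V=\Q^r$ and $\rho_\lambda=f_\lambda$. To process $C$, apply
Lemma~\ref{lem:step}. Replace $V$ by $V'$, and replace $\rho_\lambda$ by
$\rho_\lambda-\sum_jg_jh_{\lambda,j}$. This preserves (I1).

Let $\lambda\in N$. By (I2) and the processing order, \eqref{eq:top} applies to
$\rho_\lambda=\sum_ee\,h_e+f_0$. Hence $\lambda\in V'$, and
\[
\sum_jh_{\lambda,j}(x)\cls{g_j}=\sum_eh_e(x)\cls e .
\]
Since the $\cls{g_j}$ are linearly independent, each $h_{\lambda,j}$ is a linear
combination of the $h_e$. Write $g_j=\sum_e\gamma_{je}e+d_j$ with $d_j\in\DD(C)$.
Comparing coefficients gives $\sum_j\gamma_{je}h_{\lambda,j}=h_e$. So the new
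function is $f_0-\sum_jd_jh_{\lambda,j}$. It involves no generator with scope $C$.
Each of its generators either occurred before or has a scope strictly inside $C$.
This proves (I2).

At the end, (I2) forces $\rho_\lambda=0$ for $\lambda\in N$. Conversely,
$\rho_\lambda=0$ implies $\lambda\in N$ by (I1). Thus
$N=\{\lambda\in V:\rho_\lambda=0\}$, which is computable.
\qed
\end{proof}

\subsection{The Algorithm}

Given $p$ and $\alpha$, proceed as follows.
\begin{enumerate}
\item For each nonempty $B\subseteq[n]$, list the functions $f_\varphi$ of $p$ with
scope $B$. Put $m_i$ at the head of the list for $\{i\}$.
\item Treat the sets $B$ in order of decreasing size.
\begin{itemize}
\item Using Lemma~\ref{lem:dec}, select from the list for $B$ a basis of its span
modulo $\DD(B)$. Include $m_i$ if $B=\{i\}$.
\item Write each other member of the list as a linear combination of the selected
ones plus a decomposable remainder.
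\item By enumeration, write each remainder as a rational linear combination of
products of two or more masses and slices of the $f_\varphi$, with scopes
partitioning $B$. Add the factors to the lists for their scopes.
\end{itemize}
\item Let $m_1,\dots,m_n,y_1,\dots,y_r$ be the selected functions. By substitution,
write each $f_\varphi$ as a polynomial in them. Replace $m_i$ by $1$ and $y_j$ by an
indeterminate $t_j$, insert the results into $p$, and expand. This gives
$\Pi\in\Q[t_1,\dots,t_r]$.
\item Return $p'=\Pi(\pr(\chi_1),\dots,\pr(\chi_r))$, where $\chi_j$ is an LTL formula
for the slice $y_j$. Return as $k$ the largest degree of a $y_j$ such that $t_j$
occurs in $\Pi$, or $0$ if $\Pi$ is constant.
\end{enumerate}

To obtain $\chi_j$, unroll the path formula until the fixed words have become
constant, and substitute their letters. The enumeration in Step 2 terminates by
Lemma~\ref{lem:free}(b), applied to the algebra generated by the masses and the
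slices of the $f_\varphi$. This algebra is multigraded and closed under
derivatives. The family $m_1,\dots,m_n,y_1,\dots,y_r$ is independent, because it is
independent within each scope. In particular, each $y_j$ depends on all of its
arguments, so $p'$ has arity $k$.

\begin{proof}[of Theorem~\ref{thm:main}(i)]
Step 3 writes $f_\varphi$ as a linear combination of products with disjoint scopes.
This identity holds on $X^B$. We extend it to all infinite words, reading $y_j$ as
$\chi_j$.

For $x\in(\Sigma^\omega)^B$, let $x^{(t)}\in X^B$ follow $x$ up to position $t$ and
then repeat the letter at that position. A nesting-free path formula, with any of
its arguments fixed to words in $X$, has the same truth value on $x^{(t)}$ as on
$x$ for all large $t$. This is clear if a finite prefix decides the formula.
Otherwise the formula is $\psi_1\U\psi_2$, and $\psi_1\wedge\neg\psi_2$ holds at every
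position. That remains so after freezing, provided the fixed words are constant
from $t$ on. Thus the identity holds at $x$.

Now integrate the identity over the independent executions. Products with disjoint
scopes become products of probabilities, and each $m_i$ becomes $1$. Hence $p=p'$.
On terminating chains, traces lie in $X$ almost surely. The freezing argument is
then unnecessary, and $p$ may be any LTL expression.
\qed
\end{proof}

Each probability in $p'$ can be computed on at most $k$ copies of the chain,
together with an automaton that does not depend on the chain.

\section{Optimality}\label{sec:lower}

\subsection{Test Chains}

For a finite nonempty $Y\subset X$, let $\Omega_Y=(0,\infty)^{[n]\times Y}$. We
evaluate forms on $\Omega_Y$ by setting all other variables to $0$. For
$z\in\Omega_Y$, the \emph{test chain} $\M_z$ has the following states.
\begin{itemize}
\item There is one state for each suffix of a word in $Y$. It is labeled by the
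first letter of that suffix and moves to the next suffix with probability $1$.
\item There are initial states $s_1,\dots,s_n$. State $s_i$ has label $\alpha_i$ and
moves to $x\in Y$ with probability $z_{i,x}/m_i(z)$.
\end{itemize}
This chain is finite and terminating, and its labeled graph does not depend on
$z$. The initial states may also carry fresh markers such as $\init^i$, which
changes nothing below.

A subset of $\Omega_Y$ is \emph{$(k,\ell)$-basic} if it has the shape
\[
\{z:(m_1(z),\dots,m_n(z),g_1(z),\dots,g_\ell(z))\in\Gamma\},
\]
where $\Gamma$ is Borel and the $g_j$ are real forms of degree at most $k$. It is
\emph{$(k,\ell)$-simple} if it is a finite Boolean combination of such sets. The
number of basic sets used is not limited.

\begin{lemma}\label{lem:simple}
For each extended formula $\psi$ of arity at most $k$, there is an $\ell$ such that,
for every $Y$ and every assignment of states, the set of $z\in\Omega_Y$ for which
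$\psi$ holds in $\M_z$ is $(k,\ell)$-simple.
\end{lemma}

\begin{proof}
Let $\ell$ bound the number of probabilities in any one use of rule 2, and argue by
induction on $\psi$. Partition $\Omega_Y$ according to the truth tables of the
immediate subformulas. There are finitely many cells, and each is simple. If
$\psi$ is formed by rule 1, its truth table is constant on each cell.

Suppose that $\psi$ is formed by rule 2. On a cell, each $\varphi_j$ is satisfied by a
fixed finite set of tuples of paths. A path makes a random choice only if it starts
in an initial state, and then only once. So on this cell $\pr(\varphi_j)$ is a form of
degree at most $k$ divided by a product of masses. Hence $\psi$ agrees on the cell
with a basic set.
\qed
\end{proof}

\subsection{Forms as Local Coordinates}

The forms in Lemma~\ref{lem:simple} depend on $Y$ and on the truth tables in an
uncontrolled way. The next lemma treats all of them uniformly. It is a version of
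the small subalgebra theorem of Ananyan and Hochster~\cite{ah20}, and we prove it
by the ultraproduct method of~\cite{ess19}.

\begin{lemma}\label{lem:reg}
Let $e_1,\dots,e_r$ be independent in $\FF_\Q$, let $k,\ell\ge0$, and let
$Y_0\subset X$ be finite. There is a finite $Y\supseteq Y_0$ with the following
property. For all real forms $g_1,\dots,g_\ell$ of degree at most $k$ on
$\R^{[n]\times Y}$, there are real forms $e_{r+1},\dots,e_s$ such that:
\begin{enumerate}
\item[(a)] each $g_j$ is a polynomial in those of $e_1,\dots,e_s$ that have degree at
most $k$;
\item[(b)] the differentials of $e_1,\dots,e_s$ are linearly independent outside an
algebraic set of codimension at least $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose not. Take finite sets $Y_0\subseteq Y_1\subseteq\cdots$ with union $X$, and
counterexamples $g^\nu_1,\dots,g^\nu_\ell$ for each $Y_\nu$. Fix a nonprincipal
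ultrafilter on the indices $\nu$; ``almost all'' refers to it. Let $R_d$ be the
ultraproduct of the spaces of real forms of degree $d$ on $\R^{[n]\times Y_\nu}$. Then
$R=\bigoplus_dR_d$ is a graded algebra over the field $K=R_0$. Choosing one partial
derivative for each $\nu$ gives a derivation of $R$. The set $\Delta$ of these
derivations satisfies the hypothesis of Lemma~\ref{lem:free}.

\emph{Step 1: the images of $e_1,\dots,e_r$ are independent in $R$.}
Taking the coefficient of each fixed monomial defines a graded $K$-algebra
homomorphism $R\to\FF_K$, which sends the image of $e_i$ to $e_i$. So if a nontrivial
combination $\sum\lambda_ie_i$ is decomposable in $R$, it is decomposable in $\FF_K$.
Apply Lemma~\ref{lem:free}(b) to the $K$-span of $\FF_\Q$. It shows that
$\sum\lambda_ie_i$ is a $K$-linear combination of products of two rational forms of
positive degree. Now apply to all coefficients a $\Q$-linear map $K\to\Q$ that is
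nonzero on some $\lambda_i$. The result contradicts independence in $\FF_\Q$.

Extend these elements to a maximal independent family $E$ of $R$, so that $R=K[E]$
is a polynomial ring. The elements $g_j=(g^\nu_j)_\nu$ are polynomials in finitely
many members of $E$ of degree at most $k$. Let $e_{r+1},\dots,e_s$ be those members
that are not among $e_1,\dots,e_r$. Their representatives satisfy (a) for almost all
$\nu$. So (b) fails for almost all $\nu$.

\emph{Step 2: a relation among the derivatives.}
When (b) fails, the $s\times s$ minors of the Jacobian matrix have a common
irreducible homogeneous factor $H^\nu$. Its degree is bounded independently of $\nu$;
if there is no nonzero minor, take any variable. Modulo $H^\nu$ the Jacobian has rank
less than $s$. By Cramer's rule there are forms $a^\nu_1,\dots,a^\nu_s$ of bounded
degree, not all divisible by $H^\nu$, such that $H^\nu$ divides
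$\sum_ia^\nu_i\partial e^\nu_i$ for every partial derivative $\partial$. In the
ultraproduct we obtain an irreducible $H\in R$ and elements $a_i\in R$, not all
divisible by $H$, with
\[
H\ \Big|\ \sum_i a_i\,\partial e_i\qquad\text{for all }\partial\in\Delta .
\]

\emph{Step 3: a contradiction.}
Let $E_0\subset E$ be a finite set with $H,a_1,\dots,a_s\in K[E_0]$. By the
Nullstellensatz there is a point $\zeta\in\overline K^{E_0}$ at which $H$ vanishes
and the values $\beta_i=a_i(\zeta)$ are not all zero. Then
$\sum_i\beta_i\partial e_i$ becomes zero when $\zeta$ is substituted for $E_0$.

Let $d$ be the largest degree of an $e_i$ with $\beta_i\ne0$, and put
$h=\sum_{\deg e_i=d}\beta_ie_i$. After the substitution, the part of degree $d-1$ is
$\partial h$ with the variables in $E_0$ set to $0$. Hence $\partial h$ lies in the
ideal generated by $E_0$, for every $\partial\in\Delta$. By applying a suitable
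$K$-linear map $\overline K\to K$ to the $\beta_i$, we may assume that $h$ is a
nontrivial combination with coefficients in $K$. By degree, $\partial h$ lies in the
ideal generated by the members $v_1,\dots,v_u$ of $E_0$ of degree less than $d$.

It follows that, for almost all $\nu$, every partial derivative of $h^\nu$ lies in
the ideal $(v_1^\nu,\dots,v_u^\nu)$. Otherwise, choosing an offending derivative for
each $\nu$ would give an offending $\partial\in\Delta$. By Euler's identity, $h^\nu$
lies in this ideal too. Thus $h\in R_+^2$, contrary to the independence of $E$.
\qed
\end{proof}

\subsection{The Lower Bound}

For a multihomogeneous form $y$, let $\tilde y(z)$ be its value at the normalized
point $(z_{i,x}/m_i(z))_{i,x}$.

\begin{proposition}\label{prop:lower}
Let $m_1,\dots,m_n,y_1,\dots,y_r$ be independent multihomogeneous forms in $\FF_\Q$,
and let $k<\deg y_1$. Let $G\in\R[t_1,\dots,t_r]$ have no nonconstant factor in common
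with $\partial G/\partial t_1$. Suppose that $h=G(\tilde y_1,\dots,\tilde y_r)$ takes
both signs on some $\Omega_{Y_0}$. Then for every $\ell$ there is a $Y$ such that none
of the sets $\{z\in\Omega_Y:h(z)\sim0\}$ is $(k,\ell)$-simple.
\end{proposition}

\begin{proof}
Take $Y\supseteq Y_0$ from Lemma~\ref{lem:reg}, applied to the family $(m,y)$. By
continuity, $h$ takes both signs on $\Omega_Y$. Let $A$ be a Boolean combination of
$(k,\ell)$-basic sets $A_1,\dots,A_q$, with $q\geq1$. For each $A_j$ the lemma supplies
a tuple $u_j$ of additional forms. Put
\[
v_j=\big(m,\ (\tilde y_i)_{\deg y_i\le k},\ u_j\big).
\]
By part (a), $A_j=v_j^{-1}(\Gamma_j)$ for a Borel set $\Gamma_j$. Where the masses are
positive, passing from $(m,y)$ to $(m,\tilde y)$ is a diffeomorphism. So by part (b),
all the maps $(m,\tilde y,u_j)$ are submersions on $\Omega_Y$ outside a semialgebraic
set $Z_1$ of codimension at least $2$.

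The common zeros of $G$ and $\partial G/\partial t_1$ have codimension at least $2$ in
$\R^r$. Hence their preimage $Z_2$ under $\tilde y$ in $\Omega_Y\setminus Z_1$ also has
codimension at least $2$. The zero set $Z$ of $h$ disconnects the convex open set
$\Omega_Y$, so it has codimension at most $1$. Choose
$z^*\in Z\setminus(Z_1\cup Z_2)$.

At $z^*$, the differential of $h$ involves $d\tilde y_1$ with a nonzero coefficient,
and $\tilde y_1$ is not a component of any $v_j$. So each $(h,v_j)$ is a submersion
near $z^*$. In particular, near $z^*$ the set $Z$ is a smooth hypersurface, and each
$v_j$ restricts to a submersion on it.

Call a point \emph{typical} for a Borel set if the set or its complement, whichever
contains the point, has Lebesgue density $1$ there. By the Lebesgue density theorem,
almost every point is typical for $\Gamma_j$. Preimages of null sets under
submersions are null. So there is a point $z\in Z$ near $z^*$ such that $v_j(z)$ is
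typical for $\Gamma_j$ for every $j$. A submersion is a projection in suitable local
coordinates, so $z$ is typical for every $A_j$. It is therefore typical for $A$.

On the other hand, $z$ is not typical for $\{h\sim0\}$. Of this set and its
complement, the one containing $z$ is $\{h=0\}$, $\{h\le0\}$ or $\{h\ge0\}$, and these
have density $0$ or $\frac12$ at $z$. Hence $A\ne\{h\sim0\}$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(ii)]
Let $k\ge1$, and number the $y_j$ so that $t_1$ occurs in $\Pi$ and $\deg y_1=k$. On
$\M_z$ the value of $p$ is $\Pi(\tilde y(z))$. By Lemma~\ref{lem:reg}, $\tilde y$ is a
submersion at some point of some $\Omega_Y$. So $p$ is not constant, and its range is
nonempty.

Every value of $p$ is a limit of values on test chains. To see this, freeze the
traces at time $t$, as in the proof of part (i). Their distributions then have finite
support in $X$, and the probabilities converge as $t\to\infty$ by dominated
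convergence. A small perturbation makes all weights on a common finite support
positive. For LTL expressions on terminating chains, truncate the countable trace
distributions instead. Hence, for $c$ in the range, $\Pi(\tilde y)-c$ takes both signs
on some $\Omega_{Y_0}$.

Each irreducible factor of $\partial\Pi/\partial t_1\neq0$ divides $\Pi-c$ for at most
one $c$. For all other $c$ in the range, Proposition~\ref{prop:lower} applies to
$G=\Pi-c$ and the degree bound $k-1$. By Lemma~\ref{lem:simple}, no extended formula
of arity at most $k-1$ agrees with $p\sim c$ on all test chains.
\qed
\end{proof}

A given rational $c$ can be checked against this finite set of exceptions by one
gcd computation. Note also that, for an inequality, the two sets in the proof of
Proposition~\ref{prop:lower} differ on a set of positive measure. If the competing
formula uses only polynomial arithmetic, this difference is semialgebraic and so
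contains a rational point. In that case the lower bound holds already on chains
with rational probabilities.

\subsection{Proofs of the Applications}\label{sec:cor}

\begin{lemma}\label{lem:box}
Let $|B|\ge2$, and let $W\subseteq\Sigma^B$ be nonempty and not a product over any
partition of $B$ into two nonempty parts. Then the indicator $f$ of $W^\omega$ on
$X^B$ is not decomposable.
\end{lemma}

\begin{proof}
Suppose that it is. Since $f\ne0$, we can take a largest scope $C$ of a generator in
its expansion, and $C\ne B$. By~\eqref{eq:top}, the classes $\cls{f[x]}$ span a nonzero
space $V$ of finite dimension. For $b\in\Sigma^C$, consider the linear map
$T_b\cls g=\cls{g^b}$. For $b'\in\Sigma^{B\setminus C}$,
\[
T_b\cls{f[b'x]}=\begin{cases}\cls{f[x]}&\text{if }(b,b')\in W,\\0&\text{otherwise.}\end{cases}
\]
Let $(b,b')$ and $(d,d')$ belong to $W$. Then $T_b$ maps $V$ onto $V$, so it is
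injective on $V$. Choose $x$ with $\cls{f[x]}\ne0$. Then $\cls{f[d'x]}\ne0$, since
$T_d$ maps it to $\cls{f[x]}$. Hence $T_b\cls{f[d'x]}\ne0$, which means that
$(b,d')\in W$. So $W$ is a product, a contradiction.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:reach}]
We have $\pr(\Diamond\psi)=1-\prod_j\pr(\Box W_j)$, which gives the upper bound.
Discard the factors with $W_j=\Sigma^{B_j}$. These have $|B_j|=1$, and at least one
factor remains. Let $y_j$ be the indicator of $W_j^\omega$, numbered so that $B_1$ is
largest. The masses and the $y_j$ are independent: use Lemma~\ref{lem:box} if
$|B_j|\ge2$, and the fact that $y_j$ is not constant if $|B_j|=1$.

The polynomial $G=1-c-\prod_jt_j$ is coprime to the monomial
$\partial G/\partial t_1$. On test chains, $\pr(\Diamond\psi)$ comes arbitrarily close
to both $0$ and $1$. So Proposition~\ref{prop:lower} and Lemma~\ref{lem:simple} give
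the lower bound.

For~\eqref{eq:sentence}, the set $W$ is proper, but all its projections to proper
subsets of $[n]$ are full. So it does not split. Take $\alpha_i=\emptyset$, and mark
$s_i$ by $\init^i$ in the test chains.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:renyi}]
Use test chains with one initial state, marked $\init$, and one group of variables
$z_x$, where $x$ ranges over eventually constant sequences of values of $l$.
Sentence~\eqref{eq:renyi} says that $\tilde y\ge c$, where $y=\sum_xz_x^n$.

Suppose that $y$ is decomposable. Substitute $z_{1,x}+\dots+z_{n,x}$ for $z_x$, and
take the part of degree one in each group. This shows that the indicator of
$x_1=\dots=x_n$ is decomposable, contrary to Lemma~\ref{lem:box}. So the mass and $y$
are independent. The values of $\tilde y$ approach both $0$ and $1$. Apply
Proposition~\ref{prop:lower} with $G=t_1-c$, and then Lemma~\ref{lem:simple}.
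\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:epi}]
Take the test chains for~\eqref{eq:sentence} with $n=2$, and also mark both initial
states by $\init$. For a fixed $Y$ there are finitely many paths, and all of them are
absorbed by some time $T$. From then on the states and the indistinguishability
relations do not change, and neither do the truth values of epistemic formulas. So
truth tables range over finitely many pairs $(\pi,t)$.

The induction of Lemma~\ref{lem:simple} now applies. The Boolean, temporal and
knowledge operators do not depend on $z$ once the truth tables of their arguments
are fixed. A fixed set of paths has probability $\frac12(g_1/m_1+g_2/m_2)$, with
$g_1,g_2$ linear. So on each cell a term $\Pr_j(\chi)$ is a function of the masses and
four linear forms. Hence each epistemic formula defines $(1,\ell)$-simple sets, with
$\ell$ independent of $Y$. By Proposition~\ref{prop:lower}, applied as for
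Corollary~\ref{cor:reach}, it is not equivalent to~\eqref{eq:sentence}.

The other direction follows from undecidability, as established for such logics by
van der Meyden and Patra~\cite{mp20}. It is undecidable whether a rational
probabilistic automaton accepts some word with probability greater than
$\frac12$~\cite{go10}, and by binary coding we may assume two letters. Let a chain
feed uniformly random letters to the automaton, and let agent $1$ observe only these
letters. Then $\Pr_1(\mathit{acc})$ is the acceptance probability of the word read so
far. So the fixed formula $\Box(\Pr_1(\mathit{acc})\le\frac12)$ defines an undecidable
set of rational chains. Every \HP\ sentence defines a decidable one~\cite{ab18}.
\qed
\end{proof}

\section{Related Work}\label{sec:related}

\emph{Probabilistic hyperlogics} began with \HP~\cite{ab18}. Later logics add
scheduler quantifiers~\cite{abbd20,dft20} or richer path formulas and
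arithmetic~\cite{wnbp21}. Wang et al.~\cite{wnbp21} also compare the expressive
power of their logic with that of earlier ones. The relational properties of Gerlach
et al.~\cite{g25,g26} compare probabilities of single executions in Markov decision
processes, and so have arity 1. To our knowledge, neither the strictness of the arity
hierarchy nor a method to minimize arity was known.

\emph{Expressiveness without probabilities} is better understood. Bozzelli, Maubert
and Pinchinat~\cite{bmp15} prove that hyper and epistemic temporal logics are
incomparable, and Corollary~\ref{cor:epi} is a probabilistic counterpart of their
result. Coenen et al.~\cite{cfhh19} order a range of hyperlogics by expressive power.
Grohe~\cite{gr96} proves strict arity hierarchies for transitive closure and
fixed-point logics by games on finite structures. Our argument instead fixes the
graph and varies the probabilities.

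\emph{Monadic decomposability} asks whether a synchronous relation is a finite union
of products of regular languages. It is decidable~\cite{ccg06,bhlln19}, and for the
indicator of a relation it corresponds to the case $k=1$ of our problem. The test for
finite index in Lemma~\ref{lem:step} comes from that literature. For larger $k$, terms
that split along different partitions can cancel, which is why we work modulo
decomposable functions.

\emph{Commutative algebra} supplies the structure theory. Decomposable forms are those
of finite strength~\cite{ah20}, and decomposable functions are those of finite
partition rank~\cite{na20}. For the equality relation, Lemma~\ref{lem:box} also follows
from Naslund's theorem on diagonal tensors~\cite{na20}. Lemmas~\ref{lem:free}
and~\ref{lem:reg} are adaptations of~\cite{ah20,bdls25,ess19}. Our contribution is the
algorithm for automatic functions and the passage from algebraic independence to
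undefinability.

\section{Conclusion and Future Work}\label{sec:concl}

We showed that the arity needed by a nesting-free \HP\ expression is computable and is
attained by a polynomial identity with LTL path formulas. Apart from finitely many
thresholds inside its range, quantifiers, nesting and Borel arithmetic cannot lower
this arity. As consequences, the arity hierarchy is strict, and \HP\ is incomparable
with probabilistic epistemic logic under synchronous perfect recall.

Three questions remain. First, we give no complexity bound for the algorithm. Second,
for general LTL expressions it covers only terminating chains, because the freezing
argument fails for properties such as $\Box\Diamond b$. Third, Theorem~\ref{thm:main}
does not treat the endpoints of the range. These include the qualitative properties
$\pr(\varphi)>0$ and $\pr(\varphi)=1$, whose arity can be smaller and appears to
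require different methods.

\end{document}
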